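# One Block-Frequency Detector Is Asymptotically Minimax for Stochastic Cyber-Physical Systems with Bounded Damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much damage an attack on a stochastic cyber-physical system can do before it is detected. The system may be non-linear, time-varying and partially observed, and the attack may be adaptive. We assume that the damage per step is bounded and that the monitored residual is nominally i.i.d. Gaussian. Damage is counted in excess of a tolerated rate, from the worst initial state. For every tolerated rate except one critical value, we determine the limit of the minimax damage divided by $\log(1/\alpha)$, as the false alarm rate $\alpha$ tends to zero. The minimum is over all detectors whose alarm regions have null boundary. A single detector, which sees the residual and knows nothing about the dynamics, the attack or the damage, attains this limit for all systems. We then find the price of this ignorance when the attacker writes a $D$-dimensional residual, the damage is Lipschitz in it, and the initial state affects the total damage by at most an integer $K$. With $T$ samples, the minimax excess damage rate is $(1+o(1))KD\log\log T/\log T$, and the same detector attains it. If the plant is known, the excess is $O(T^{-1/6})$.

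## I. Introduction

Noise gives the attacker of a cyber-physical system room to hide. Some attacks will therefore go unnoticed, and a detector should be judged by the harm that it lets through at a given false alarm rate. This criterion was advocated in [2].

The harm that escapes a particular detector was studied, for example, in [3]. Bai, Pasqualetti and Gupta [4] obtained limits valid for all detectors. For linear Gaussian plants, they bounded the estimation error caused by attacks with a given relative entropy rate. However, the detector that exposes an attack with a larger rate may depend on the law of that attack.

Marelli, Sui, Fu and Lu [1] sought a test that needs no model of the attacker and applies to non-linear, non-Gaussian systems. They proposed to compare the empirical distributions of blocks of every length with the nominal ones. Their work leaves three questions. What does passing this test guarantee? Could another detector guarantee more? How should the block length and the grid grow with the number of samples?

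Optimality results are available in narrower settings. The minimax detection delay for a known or parametric post-change law is given in [5], [6]. Attacks on Markov decision processes with observed state are treated in [7], [8]. In particular, [8] applies Hoeffding's test [9] to stationary attack policies on a finite state space. Barni and Tondi [10] show that a test of this type is a dominant defence for memoryless finite-alphabet sources, among tests using first-order statistics. In [11], the attacker tunes a stationary post-change law to the false alarm constraint.

In this work we answer the three questions for bounded damage and a whitened residual. Theorem 1 gives the first-order minimax damage before detection from the worst initial state, at every non-critical tolerated rate. It needs no continuity, ergodicity or stability assumption. A multiscale version of the block test attains this value for every system, although its competitors may know the system and the damage function. The competitors must have alarm regions with null boundary. We remove this restriction for a class of continuous systems. For sensor attacks on stable linear Gaussian plants with Lipschitz damage, we also remove the worst case over initial states.

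The condition of [1] does not characterize stealthiness as claimed there, and we give a counterexample. Corollary 1 shows what it does characterize: the residuals that hold the long-run damage to the critical rate in every system. Theorem 2 answers the third question, with a sharp constant, for Lipschitz plants that forget their initial state and whose residual is written by the attacker.

Our statistic is Hoeffding's [9], and restarting a detector is in the spirit of Lorden [5]. Corollary 1 is analogous to the characterization of normal sequences by finite-state gambling [12]. Lemma 4 adapts the idea of correcting reports to meet a quota [13]. The lower bound in Theorem 2 counts phrases in the manner of Ziv and Lempel [14].

Sections II and III give the background and the problem. Section IV contains the counterexample and Section V the detector. The two theorems are proved in Sections VI and VII, and Section VIII concludes.

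## II. Preliminaries

**Notation 1.** We write $p=\mathcal N(0,\mathbf I)$ on $\mathbb R^D$ and $P=p^{\mathbb N}$. The Euclidean norm is $|\cdot|$, and $a\wedge b=\min(a,b)$. On a finite set, $\langle\phi,\mu\rangle=\sum_i\phi(i)\mu(i)$. Relative entropy is denoted by $H(\mu\|\nu)$. For a stationary law $Q$ on $(\mathbb R^D)^{\mathbb N}$, with $n$-sample marginal $Q^n$, the relative entropy rate is
$$h(Q)=\sup_n \tfrac1n H(Q^n\|p^n).$$

We use the following standard facts [15]–[17].

**(F1)** If $\phi$ is bounded below, then $\int\phi\,d\mu\le H(\mu\|\nu)+\log\int e^\phi d\nu$. On a finite set with $\nu>0$, $H(\mu\|\nu)=\sup\{\langle\phi,\mu\rangle:\langle e^\phi,\nu\rangle\le1\}$.

**(F2)** The function $H(\cdot\|\nu)$ is convex, has weakly compact sublevel sets, and satisfies $\|\mu-\nu\|_1^2\le2H(\mu\|\nu)$. If $\nu$ is a product measure, $H(\mu\|\nu)$ is at least the sum of the relative entropies of the marginals on disjoint groups of coordinates.

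**(F3)** Let $\hat u$ be the empirical law of $N$ independent draws from a law $u$ on $I$ points. Then $\Pr\{NH(\hat u\|u)\ge\theta\}\le(N+1)^Ie^{-\theta}$. For a closed half-space $\mathcal C$, $\Pr\{\hat u\in\mathcal C\}\le\exp(-N\inf_{\nu\in\mathcal C}H(\nu\|u))$.

**(F4)** Let $F(x,y)$ be continuous, concave in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\sup_x\inf_yF=\inf_y\sup_xF$.

## III. Problem description

A *system* is given by
$$x_{t+1}=f(x_t,a_t,w_t),\qquad (z_t,y_t,c_t)=g(x_t,a_t,w_t).\tag{1}$$
The maps $f$ and $g$ are measurable and the noise $w_t$ is i.i.d. The attacker applies $a_t$ and then observes $y_t$. The detector observes the residual $z_t\in\mathbb R^D$, and $c_t\in[0,1]$ is the damage. All other spaces are arbitrary. The state may contain the plant, the controller, a filter and the time index.

The nominal law of $z$ is $P$. For a linear Gaussian plant, $z$ is the normalized Kalman innovation. Any output with absolutely continuous finite-dimensional laws can be causally brought to this form through its conditional distribution functions [18].

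**Definition 1.** An *attack* consists of a random element $\omega$, independent of the noise, and measurable rules $x_1=\sigma_0(\omega)$ and $a_t=\sigma_t(\omega,y_1,\dots,y_{t-1})$. It is *strictly stealthy* if $z$ has law $P$.

A mixture of attacks is an attack. So is the continuation of an attack from time $s+1$, conditioned on any event of positive probability in $\mathcal F_s=\sigma(\omega,w_1,\dots,w_s)$. Hence a bound on an expectation that holds for all attacks also holds for the shifted process, conditionally on $\mathcal F_s$.

**Definition 2.** A *detector* is a sequence of measurable sets $A_t\subseteq\mathbb R^{Dt}$, which may depend on an independent private seed. It raises an alarm at time $t$ if $(z_1,\dots,z_t)\in A_t$, and $\tau$ is its first alarm time. It has *level* $\alpha$ if, under $P$, the alarm probability at each time is at most $\alpha$. It is *regular* if, for every seed, each $A_t$ has a Lebesgue-null boundary.

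In an unbounded state space, a remote initial state may cause much damage without any attack. The next definition allows us to discount this.

**Definition 3.** A *storage function* is a measurable $W\ge0$ such that, on every transition of (1),
$$W(x_{t+1})\le\rho W(x_t)+\kappa|z_t|+\xi(w_t),\tag{2}$$
where $0\le\rho<1$, $\kappa\ge0$, $\xi\ge0$ and $\mathbb E\xi^2<\infty$.

The choice $W=0$, $\kappa=0$ is valid for every system. For a tolerated damage rate $\gamma$, let
$$S_n=\sum_{t=1}^n(c_t-\gamma),\qquad J_\gamma=\sup_{\text{attacks},\ n\ge0}\mathbb E\left[S_{n\wedge(\tau-1)}-W(x_1)\right].$$

**Problem 1.** Find the infimum $V_\gamma(\alpha)$ of $J_\gamma$ over regular detectors of level $\alpha$, and a detector that attains it asymptotically as $\alpha\to0$.

Throughout, $b=\log(1/\alpha)$.

## IV. Detectable attacks that pass every frequency test

In [1], $z$ is called asymptotically stealthy if, for every measurable set $S$ of sequences, the Cesàro mean of $\Pr\{(z_t,z_{t+1},\dots)\in S\}-P(S)$ tends to zero. Otherwise it is called asymptotically detectable. Theorem 1 of [1] states that asymptotic stealthiness is equivalent to
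$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb 1\{(z_t,\dots,z_{t+L-1})\preceq r\}=\Phi(r)\quad\text{w.p.1, for all }L\text{ and }r\in\mathbb R^{DL}.\tag{3}$$
Here $\preceq$ is the coordinatewise order and $\Phi$ is the standard normal distribution function.

This equivalence fails. Let $D=1$, let $e_t$ be the nominal residual, and put $z_t=e_t+t^{-1/4}$. The perturbation vanishes, so (3) holds. However, the set
$$S=\Big\{z:\ n^{-2/3}\sum_{t\le n}z_t\to0\Big\}$$
is shift invariant. It has probability one under $P$ and zero under the attack. The faulty step is Lemma 1 of [1], which asserts that every measurable set has a null boundary. Both $S$ and its complement are dense.

No other test can repair the equivalence. Any test that accepts nominal data accepts some fixed sequence. The attack that transmits this sequence is asymptotically detectable, because its shifts form a countable, hence $P$-null, set. This is why we measure a detector by damage.

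## V. Attack detection algorithm

For $m\ge2$, split $(-\pi/2,\pi/2)$ into $m$ equal intervals. Pulling them back by $\arctan$ in each coordinate gives $m^D$ cells in $\mathbb R^D$. If $z$ and $z'$ share a cell, then
$$1\wedge|z-z'|\le\frac{\pi}{m}\left(3D+2|z'|^2\right).\tag{4}$$
Indeed, within distance one of $z'_i$, the derivative of $\arctan$ is at least $1/(3+2z_i'^2)$, and we sum over the coordinates.

A block of $L$ samples falls in one of $I=m^{DL}$ *block cells*. Let $u$ be their nominal law.

> **Algorithm 1.** Let $\beta=\log\left(3\int e^{|z|}dp\right)$. At time $t$:
>
> 1. For all $L,N\ge1$ with $LN\le t$, and all $2\le m\le t$, split the last $LN$ samples into $N$ blocks. Compute the empirical law $\hat u$ of their block cells.
> 2. Raise an alarm if, for some such $(L,m,N)$,
> $$NH(\hat u\|u)\ge b+(I+2)\log(N+1)+L+m.\tag{5}$$
> 3. Also raise an alarm if $\sum_{s=t-n+1}^t|z_s|\ge b+\beta n$ for some $1\le n\le t$.

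This detector is regular. By (F3) and Markov's inequality, its nominal alarm probability at any time is at most
$$\alpha\sum_{L,m,N}\frac{e^{-L-m}}{(N+1)^2}+\alpha\sum_{n\ge1}3^{-n}\le\alpha.$$
We denote its value of $J_\gamma$ by $J^{\rm alg}_\gamma(\alpha)$.

## VI. Asymptotic minimax optimality

### A. The general case

**Definition 4.** Let $Q$ be stationary with $h(Q)<\infty$. The pair $(Q,d)$ is *achievable* if there are attacks indexed by $j$ and integers $n_j\to\infty$ with the following properties. For an independent time $s_j$, uniform on $\{1,\dots,n_j\}$, the law of $(z_{s_j},z_{s_j+1},\dots)$ converges weakly to $Q$, and
$$\mathbb Ec_{s_j}\to d,\qquad\lim_{R\to\infty}\limsup_j\Pr\{W(x_{s_j})>R\}=0.$$

Thus $Q$ is a weak version of the stationary mean used in [1]. With $\inf\emptyset=\infty$, define
$$\Lambda(\gamma)=\inf\{\lambda\ge0:\ d\le\gamma+\lambda h(Q)\text{ for all achievable }(Q,d)\}.$$
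The *critical rate* is $\gamma_0=\inf\{\gamma\in\mathbb R:\Lambda(\gamma)<\infty\}$. The function $\Lambda$ is convex and non-increasing, so it is finite and continuous on $(\gamma_0,\infty)$.

**Theorem 1.** *For every system (1), every storage function, and every $\gamma\ge0$ with $\gamma\ne\gamma_0$,*
$$\lim_{\alpha\to0}\frac{J^{\rm alg}_\gamma(\alpha)}{\log(1/\alpha)}=\lim_{\alpha\to0}\frac{V_\gamma(\alpha)}{\log(1/\alpha)}=\Lambda(\gamma).$$
*The limit is finite for $\gamma>\gamma_0$ and infinite for $\gamma<\gamma_0$.*

*Remark 1.* If $z$ is forced to be i.i.d. with law $q\neq p$, and $c_t=1$, $\gamma=0$, we recover Lorden's constant $1/H(q\|p)$.

The proof uses three lemmas. The first gives the lower bound.

**Lemma 1.** *If $(Q,d)$ is achievable and $d>\gamma\ge0$, then $\liminf_{\alpha\to0}V_\gamma(\alpha)/b\ge(d-\gamma)/h(Q)$. The right side is infinite if $h(Q)=0$.*

*Proof.* Fix $0<\varepsilon<d-\gamma$. Continue the $j$-th attack of Definition 4 from time $s_j$, and renumber time from one. Shifting $s_j$ by a fixed amount changes its law by $o(1)$ in total variation. Hence there is an $R$ such that, for each fixed $t$, the new attacks satisfy
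$$\mathbb E_jc_t\to d,\qquad\limsup_j\Pr\nolimits_j\{W(x_t)>R\}\le\varepsilon.$$
Their residual laws converge to $Q$. Take any regular detector of level $\alpha$. Let $M=\lceil b^2\rceil$ and $\theta=b-2\log M$, which is positive for small $\alpha$.

Step 1) At each time $s\le M$, start a copy of the detector on $z_s,z_{s+1},\dots$, with its own seed. Call $[s,t]\subseteq[1,M]$ an *alarm interval* if copy $s$ first raises an alarm at time $t$. Let $U$ be the largest number of disjoint alarm intervals.

Under $P$, each of the at most $M^2$ intervals is an alarm interval with probability at most $\alpha$. These events are independent for disjoint intervals. Summing over disjoint families gives
$$\mathbb E_Pe^{\theta U}\le\sum_{i\ge0}\frac{(e^\theta M^2\alpha)^i}{i!}=e.$$
By (F1), $\mathbb E_QU\le(Mh(Q)+1)/\theta$. For fixed seeds, $U$ is bounded and continuous outside a Lebesgue-null set. Since $Q^M\ll p^M$, we get $\mathbb E_jU\to\mathbb E_QU$.

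Step 2) We now select disjoint *runs* in $[1,M]$. The first starts at the first time with $W(x_t)\le R$. A run started at $s$ ends at the first alarm of copy $s$, or at $M$ if there is none. The next starts at the first later time with $W(x_t)\le R$. There are at most $U+1$ runs.

Whether a run starts at $s$ is determined by $\mathcal F_{s-1}$ and the seeds of earlier copies. Given that one does, the continuation is an attack, independent of the seed of copy $s$, with initial storage at most $R$. The conditional mean of the sum of $c_t-\gamma$ over this run is therefore at most $J_\gamma^++R+1$. Here $J_\gamma^+=\max(J_\gamma,0)$, and the last unit accounts for the alarm step.

Every time outside the runs has $W(x_t)>R$ and contributes at most one. Summing and letting $j\to\infty$,
$$M(d-\gamma-\varepsilon)\le(J_\gamma^++R+1)\left(\frac{Mh(Q)+1}{\theta}+1\right).$$
The number $R$ depends on neither $\alpha$ nor the detector. Since $\theta/b\to1$ and $b/M\to0$, the result follows by letting $\alpha\to0$ and then $\varepsilon\to0$. ∎

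For the next two lemmas, fix a real $\gamma>\gamma_0$ and $\lambda>\Lambda(\gamma)$. By the continuity of $\Lambda$, there is a $\delta>0$ such that
$$d-\lambda h(Q)\le\gamma-5\delta\quad\text{for all achievable }(Q,d).\tag{6}$$
When $L=m=k$, we write $\zeta_t$ for the block cell of $(z_t,\dots,z_{t+k-1})$. We show that a single score on these cells controls all attacks.

**Lemma 2.** *For every $\eta>0$, there are $k\ge2$ and a real function $\phi$ on the block cells, with $\langle e^\phi,u\rangle\le1$, such that every attack satisfies*
$$\mathbb E\Big[\sum_{t=1}^k\big(c_t-\eta(W(x_t)\wedge k)\big)-\lambda\phi(\zeta_1)\Big]\le k(\gamma-3\delta).$$

*Proof.* For a given attack, let $\bar c$ be the mean of the sum above and $\mu$ the law of $\zeta_1$.

Step 1) We claim that, for some $k$, all attacks satisfy
$$\bar c-\lambda H(\mu\|u)\le k(\gamma-4\delta).\tag{7}$$
Otherwise, choose for each $k$ an attack violating (7). Let $H_k$ be its value of $H(\mu\|u)$, and let $s_k$ be uniform on $\{1,\dots,k\}$. Since $c_t\le1$, both $H_k/k$ and $\mathbb E[W(x_{s_k})\wedge k]$ are bounded. The second bound gives the condition on $W$ in Definition 4.

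Replace each $z_t$, $t\le k$, by a fresh draw $\tilde z_t$ from $p$ conditioned on the cell of $z_t$. The law of $\tilde z$ has density $\mu/u$ with respect to $p^k$, so its relative entropy is $H_k$.

Fix $n$, and let $\tilde Q_k^n$ be the average law of the $k-n+1$ windows of length $n$ in $\tilde z$. These windows form at most $n$ families of disjoint windows. By (F2),
$$H(\tilde Q_k^n\|p^n)\le\frac{nH_k}{k-n+1}.\tag{8}$$
Hence the laws $\tilde Q_k^n$ are tight. By (4), $z_{s_k}-\tilde z_{s_k}\to0$ in probability.

Along a diagonal subsequence, the law of $(z_{s_k},z_{s_k+1},\dots)$ therefore converges to a stationary $Q$, with $\tilde Q_k^n\to Q^n$ for all $n$. We may also assume that $\mathbb Ec_{s_k}\to d$ and $H_k/k\to\bar h$. Lower semicontinuity and (8) give $h(Q)\le\bar h$. So $(Q,d)$ is achievable and $d-\lambda h(Q)\ge\gamma-4\delta$. This contradicts (6).

Step 2) Fix such a $k$. The pairs $(\mu,\bar c)$ produced by attacks form a bounded convex set of finite dimension, and (7) extends to its closure. Apply (F4) to $\bar c-\lambda\langle\phi,\mu\rangle$, on this closure and on the convex set $\{\phi:\langle e^\phi,u\rangle\le1\}$. By (F1) and (7), the value is at most $k(\gamma-4\delta)$. Any $\phi$ within $k\delta$ of the infimum proves the lemma. ∎

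**Lemma 3.** *For every $\varepsilon>0$, there are $k$, a function $\phi$ with $\langle e^\phi,u\rangle\le1$, and a constant $C$ with the following property. Each attack admits a random variable $G\ge0$ with $\mathbb EG\le C$ such that, for all $n\ge0$,*
$$S_n\le\lambda\sum_{0\le i<\lfloor n/k\rfloor}\phi(\zeta_{ik+1})+\varepsilon W(x_1)+\varepsilon\kappa\sum_{t=1}^n|z_t|-\delta n+G.\tag{9}$$

*Proof.* Apply Lemma 2 with $\eta=(1-\rho)\min\{\varepsilon,\delta/(1+\mathbb E\xi)\}$. Put
$$B_i=\sum_{t=ik+1}^{ik+k}\big(c_t-\gamma+3\delta-\eta(W(x_t)\wedge k)\big)-\lambda\phi(\zeta_{ik+1}).$$
These variables are uniformly bounded, and $\mathbb E[B_i\mid\mathcal F_{ik}]\le0$. By Azuma's inequality and a union bound over $N$, the variable
$$G_1=\sup_{N\ge0}\Big(\sum_{i<N}B_i-\delta kN\Big)$$
has an exponential tail, uniformly over attacks.

The maximum of a random walk with negative drift and finite variance is integrable [19]. So $G_2=\sup_{n\ge0}\sum_{t\le n}(\xi(w_t)-\mathbb E\xi-1)$ has finite mean. Iterating (2) gives
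$$\eta\sum_{t=1}^nW(x_t)\le\varepsilon W(x_1)+\varepsilon\kappa\sum_{t=1}^n|z_t|+\delta n+\varepsilon G_2.$$
With $N=\lfloor n/k\rfloor$, we also have
$$S_{kN}\le G_1-2\delta kN+\lambda\sum_{i<N}\phi(\zeta_{ik+1})+\eta\sum_{t=1}^nW(x_t).$$
Adding the incomplete block yields (9), with $G=G_1+\varepsilon G_2+k(1+|\gamma|+2\delta)$. ∎

*Proof of Theorem 1.* Taking $n=0$ shows that $V_\gamma(\alpha)\ge-\inf W$. Together with Lemma 1, this gives $\liminf V_\gamma(\alpha)/b\ge\Lambda(\gamma)$. Since $V_\gamma\le J_\gamma^{\rm alg}$, it remains to bound $J^{\rm alg}_\gamma$ for $\gamma>\gamma_0$.

Use Lemma 3 with $\varepsilon\le1$ and $\varepsilon\kappa\beta\le\delta/2$. Let $n<\tau$ and $N=\lfloor n/k\rfloor$. If $N\ge1$, the triple $(k,k,N)$ raised no alarm at time $kN$. By (F1),
$$\sum_{i<N}\phi(\zeta_{ik+1})=N\langle\phi,\hat u\rangle\le NH(\hat u\|u)\le b+(I+2)\log(n+1)+2k.$$
The final bound is trivial if $N=0$. There was also no alarm at time $n$, so $\sum_{t\le n}|z_t|\le b+\beta n$. Substituting in (9),
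$$S_n-W(x_1)\le(\lambda+\varepsilon\kappa)b+G+2\lambda k+\sup_{n'\ge0}\Big[\lambda(I+2)\log(n'+1)-\frac{\delta n'}2\Big].$$
This holds simultaneously for all $n<\tau$. Hence $\limsup J_\gamma^{\rm alg}(\alpha)/b\le\lambda+\varepsilon\kappa$. Now let $\varepsilon\to0$ and $\lambda\downarrow\Lambda(\gamma)$. ∎

*Remark 2.* Algorithm 1 scans windows with every starting point. The same upper bound therefore holds from any onset time of the attack until the next alarm, conditionally on the past.

### B. A necessary and sufficient condition

We can now say what condition (3) guarantees.

**Corollary 1.** *(a) Suppose that the residual of an attack satisfies (3). If $\kappa>0$, suppose also that $\limsup_n\frac1n\sum_{t\le n}|z_t|<\infty$ w.p.1. Then*
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nc_t\le\gamma_0\quad\text{w.p.1.}\tag{10}$$
*(b) If a process $z$ violates (3), there are a finite-memory system with $W=0$ and an attack with residual $z$ for which (10) fails.*

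*Proof.* (a) Fix $\gamma>\gamma_0$. Apply (9) to the continuations from times $1,\dots,k$ and average. Along multiples $n$ of $k$,
$$\frac{S_n}{n}\le\frac{\lambda}{kn}\sum_{t=1}^n\phi(\zeta_t)+\frac{\varepsilon\kappa}{n}\sum_{t=1}^{n+k}|z_t|-\delta+o(1).$$
By (3), the empirical laws of the overlapping blocks converge weakly to $p^k$ w.p.1. The first term thus tends to $\lambda\langle\phi,u\rangle/k$, which is non-positive by Jensen's inequality. Let $\varepsilon\to0$ and $\gamma\downarrow\gamma_0$ along sequences.

(b) Let (3) fail for $L$ and $r$. Consider the system in which $z_t=a_t$, the state stores the last $L-1$ samples, and $c_t=\mathbb 1\{(z_{t-L+1},\dots,z_t)\preceq r\}$. Replace $c_t$ by $1-c_t$ if necessary. Then, with positive probability, the left side of (10) exceeds the nominal mean $F$ of $c_t$.

For an achievable pair we have $Q^L\ll p^L$, so $d$ is the $Q^L$-probability of the event defining $c_t$. By (F2), $d\le F+\sqrt{Lh(Q)/2}$. Hence $\gamma_0\le F$. ∎

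### C. The continuous case

Under continuity assumptions, the limits in Definition 4 are actual attacks.

**Proposition 1.** *Assume that the state and noise spaces are Polish, $f$ and $g$ are continuous, $W$ has compact sublevel sets, and $y_t=w_t$. Assume also that $a_t=v_t$ or $a_t=(z_t,v_t)$, with $v_t$ in a compact metric space. In the second case the attacker writes the residual. Then:*

*(a) Each achievable $(Q,d)$ is realized by an attack with residual law $Q$ and $\mathbb Ec_t=d$ for all $t$.*

*(b) Theorem 1 holds with $V_\gamma$ defined over all detectors of level $\alpha$.*

*(c) If $\gamma_0>-\infty$, it is the largest long-run mean damage of a strictly stealthy attack. For $0\le\gamma<\gamma_0$, we have $V_\gamma(\alpha)\ge(\gamma_0-\gamma)^2/(4\alpha)-O(1)$.*

*Proof.* (a) Use the renumbered attacks from Lemma 1. The laws of $(x_1,a_1,w_1,a_2,w_2,\dots)$ are tight, so a subsequence converges. The independence of $w_t$ from all preceding entries passes to the limit. The limit is then produced by the attack that draws $x_1$ from its law, and each $a_t$ from its conditional law given the preceding entries.

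By continuity, this attack has residual law $Q$ and $\mathbb Ec_t=d$, and all the $x_t$ have the same law. Iterating (2) gives
$$\mathbb E[W(x_1)\wedge R]\le\mathbb E[(\rho^nW(x_1))\wedge R]+\frac{\kappa\mathbb E_Q|z_1|+\mathbb E\xi}{1-\rho}.$$
Let $n\to\infty$ and then $R\to\infty$. By (F1),
$$\mathbb EW(x_t)\le\frac{\kappa(h(Q)+\beta)+\mathbb E\xi}{1-\rho}.\tag{11}$$

(b) Regularity was used only to obtain $\mathbb E_jU\to\mathbb E_QU$. With the attack from (a), this is an equality.

(c) Since $\Lambda(\gamma_0-1/j)=\infty$, there are achievable pairs with $d_j>\gamma_0-1/j+jh(Q_j)$. Then $h(Q_j)\to0$, so $Q_j\to P$. By (a) and (11), some pair $(P,d)$ with $d\ge\gamma_0$ is achievable. The definition of $\gamma_0$ forces $d=\gamma_0$. Part (a) realizes this pair, and Corollary 1 shows that no strictly stealthy attack does better.

For this attack, $\Pr\{\tau\le n\}\le n\alpha$. So $\mathbb ES_{n\wedge(\tau-1)}\ge n(\gamma_0-\gamma)-n^2\alpha$. Take $n=\lfloor(\gamma_0-\gamma)/(2\alpha)\rfloor$ and use (11). ∎

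### D. The stationary linear Gaussian case

Consider the steady-state Kalman predictor of [1, Sec. V-B], with a Schur stable state matrix $A$. Let $e_t$ and $z_t$ be the normalized innovations of the true and the received measurements. Let $B$ be the gain applied to them. The difference between the two resulting predictions obeys
$$\Delta_{t+1}=A\Delta_t+B(e_t-z_t),\qquad\Delta_1=0.$$
A causal sensor attack chooses $z_t$ from $e_1,\dots,e_t$ and private randomness.

Let $c_t=\psi(\Delta_{t+1})$, where $\psi$ is Lipschitz with values in $[0,1]$. If the nominal error covariance is positive definite, one example is the conditional probability that the prediction error leaves a given safe set. Let $J_\gamma^\circ$ be the supremum of $\mathbb ES_{n\wedge(\tau-1)}$ over $n$ and these attacks.

To write this as (1), take $x_t=(\Delta_t,e_t)$, $y_t=w_t=e_{t+1}$ and $a_t=z_t$. Choose a norm and $0<\rho<1$ such that $\|A\Delta\|\le\rho\|\Delta\|$ and $\|Be\|\le\rho|e|$. Then $W=C(\|\Delta\|+|e|)$ is a storage function. The quantities $\Lambda$ and $\gamma_0$ do not depend on $C>0$.

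**Corollary 2.** *In this setting, $\gamma_0$ is the largest long-run mean damage of a strictly stealthy sensor attack. For $\gamma>\gamma_0$, the infimum of $J^\circ_\gamma$ over all detectors of level $\alpha$ is $(\Lambda(\gamma)+o(1))\log(1/\alpha)$, and Algorithm 1 attains this expression.*

*Proof.* Proposition 1 applies, and $\gamma_0\ge0$ because $z=e$ is allowed. Take two runs from states $x$ and $x'$, with the same $z$ and the same $e_2,e_3,\dots$. Their difference decays geometrically. For $C$ large, their total damages therefore differ by at most $W(x)+W(x')$ at all times.

Any attack of Definition 1 can thus be imitated from the true initial state, with the same residual and this bound on the change in damage. Conversely, each sensor attack is an attack in the sense of Definition 1. Hence $J^\circ_\gamma$ and $J_\gamma$ differ by at most $\mathbb EW(0,e_1)$ for every detector, and both claims follow. ∎

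## VII. The price of not knowing the plant

Theorem 1 concerns each fixed system. We now seek a guarantee that is uniform over systems, for a given number $T$ of samples.

**Definition 5.** The class $\mathcal P(K,\ell)$ consists of the systems (1) with the following properties. The action is $a_t=(z_t,v_t)$, where $v_t$ is an optional additional input. The observation $y_t$ depends only on $w_t$. Any two runs with the same sequences $v$ and $w$, from any two initial states, satisfy
$$\Big|\sum_{t=1}^n(c_t-c_t')\Big|\le K+\ell\sum_{t=1}^n\big(1\wedge|z_t-z_t'|\big)\quad\text{for all }n.\tag{12}$$

For example, (12) holds for some $K$ and $\ell$ if the state space is bounded, the dynamics are a uniform contraction in $x$, and the dynamics and damage are uniformly Lipschitz in $(x,z)$.

Following the stealthiness measure of [4], let $d^*(h)$ be the supremum of $\limsup_n\frac1n\mathbb E\sum_{t\le n}c_t$ over attacks with
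$$\limsup_n\tfrac1nH\big(\mathrm{law}(z_1,\dots,z_n)\,\|\,p^n\big)\le h.$$
Consider any test on $z_1,\dots,z_T$, possibly randomized, with false alarm probability at most $\alpha$. Put $h=b/T$. Its *excess* on a system is the infimum of the numbers $\varepsilon\ge0$ such that, for every attack,
$$\Pr\Big\{\text{no alarm and }\frac1T\sum_{t=1}^Tc_t>d^*(h)+\varepsilon\Big\}\le\frac14.$$

**Theorem 2.** *Fix an integer $K\ge1$ and numbers $\ell,h_0>0$. The following hold as $T\to\infty$, uniformly over $e^{-h_0T}\le\alpha\le1/2$.*

*(a) The infimum over tests of the worst excess on $\mathcal P(K,\ell)$ equals*
$$(1+o(1))\,KD\,\frac{\log\log T}{\log T}.$$
*The decision of Algorithm 1 at time $T$ attains this value. So does the single test (5) with $m=\lceil\log T\rceil$, the largest $L$ such that $m^{DL}\le T/(\log T)^8$, and $N=\lfloor T/L\rfloor$.*

*(b) Each system in $\mathcal P(K,\ell)$ has a test, depending on that system, with excess $O(T^{-1/6})$.*

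The upper bounds rest on a causal repair of attacks. For given $L$, $m$ and $h\le h_0$, let
$$\mathcal N=\{\nu:H(\nu\|u)\le Lh\},\qquad\chi(\phi)=\max_{\nu\in\mathcal N}\langle\phi,\nu\rangle.$$

**Lemma 4.** *There is a constant $C_1=C_1(\ell,D,h_0)$ with the following property. For each system in $\mathcal P(K,\ell)$, there is a $\phi$ with $\|\phi\|_\infty\le1$ such that every attack, with first block cell of law $\mu$, satisfies*
$$\mathbb E\sum_{t=1}^Lc_t\le Ld^*(h)+K+\frac{C_1L}{m}+L^2\big(\langle\phi,\mu\rangle-\chi(\phi)\big).\tag{13}$$

*Proof.* Step 1) Fix an attack and $\nu\in\mathcal N$. A second attacker can simulate its first $L$ actions $(z_t,v_t)$, because the observations depend only on the noise. Let $i_t$ be the cell of $z_t$.

The second attacker generates cells $i'_t$ with fresh randomness. While $i'_{<t}=i_{<t}$, it draws $i'_t$ given $i_t$ from a maximal coupling of $\mu(\cdot\mid i_{<t})$ and $\nu(\cdot\mid i_{<t})$. After the first disagreement, it draws from $\nu(\cdot\mid i'_{<t})$.

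The simulated attack is independent of the fresh randomness. So, given $(i_{<t},i'_{<t})$, the cell $i_t$ still has law $\mu(\cdot\mid i_{<t})$. It follows that $i'$ has law $\nu$. Writing $\mu_t,\nu_t$ for the marginals on the first $t$ cells, the first disagreement occurs at time $t$ with probability at most
$$\tfrac12\big(\|\mu_t-\nu_t\|_1+\|\mu_{t-1}-\nu_{t-1}\|_1\big)\le\|\mu-\nu\|_1.$$

Step 2) The second attacker draws $z'_t$ from $p$ conditioned on the cell $i'_t$, and plays $(z'_t,v_t)$. The law of $z'$ has relative entropy $H(\nu\|u)\le Lh$. Applying (F1) to $\sum_t|z'_t|^2/4$ gives $\mathbb E\sum_t|z'_t|^2\le4L(h_0+D)$.

If there is no disagreement, the loss of damage relative to the simulated attack is bounded by (12) and (4), whatever the actual initial state. Otherwise it is at most $L$. The mean loss is thus at most $K+C_1L/m+L^2\|\mu-\nu\|_1$.

Repeat this construction on consecutive blocks with independent randomness. The blocks of $z'$ are i.i.d., so the relative entropy rate is at most $h$. Hence
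$$\mathbb E\sum_{t=1}^Lc_t\le Ld^*(h)+K+\frac{C_1L}m+L^2\min_{\nu\in\mathcal N}\|\mu-\nu\|_1.$$

Step 3) By (F4),
$$\min_{\nu\in\mathcal N}\|\mu-\nu\|_1=\max_{\|\phi\|_\infty\le1}\big(\langle\phi,\mu\rangle-\chi(\phi)\big).\tag{14}$$
The pairs $(\mu,\mathbb E\sum_tc_t)$ form a bounded convex set, and $\chi$ is convex and continuous. A second application of (F4), on the closure of this set, gives one $\phi$ that serves for all attacks. ∎

*Proof of Theorem 2.* Step 1) Let $N=\lfloor T/L\rfloor$, and let $\hat u$ be the empirical law of the last $N$ blocks. Inequality (13) holds conditionally on the past for each block. The damage of a block, minus $L^2$ times the value of $\phi-\chi(\phi)$ on its cell, is at most $3L^2$ in absolute value. By Chebyshev's inequality for martingale differences, with probability at least $3/4$,
$$\frac1T\sum_{t=1}^Tc_t\le d^*(h)+\frac KL+\frac{C_1}m+\frac{6L}{\sqrt N}+\frac LT+L\big(\langle\phi,\hat u\rangle-\chi(\phi)\big).\tag{15}$$

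For any law $\mu$ and any $\vartheta>0$, we also have
$$H(\mu\|u)\le Lh+\vartheta\ \Longrightarrow\ \langle\phi,\mu\rangle-\chi(\phi)\le\sqrt{2\vartheta}.\tag{16}$$
To see this, let $q=\vartheta/(Lh+\vartheta)$. By convexity, $(1-q)\mu+qu\in\mathcal N$. Its distance from $\mu$ is $q\|\mu-u\|_1\le q\sqrt{2(Lh+\vartheta)}\le\sqrt{2\vartheta}$, and (14) applies.

Step 2) Take the parameters in (a). Since $b\le(N+1)Lh$, the absence of an alarm in (5) implies $H(\hat u\|u)\le Lh+\vartheta$, with
$$\vartheta=\frac{Lh_0+(I+2)\log(N+1)+L+m}{N}=O\big((\log T)^{-6}\big).$$
By (15) and (16), the excess is at most $K/L+O(1/\log T)$. As $L\sim\log T/(D\log\log T)$, this proves the upper bound in (a).

Step 3) For (b), take $L=m=\lceil T^{1/6}\rceil$ and $\vartheta=Lh_0/N$. Raise an alarm if $\langle\phi,\hat u\rangle-\chi(\phi)\ge2\sqrt\vartheta$. By (16) and (F3), the false alarm probability is at most $e^{-N(Lh+\vartheta)}\le\alpha$. By (15), the excess is $O(1/L+L^2/\sqrt T)=O(T^{-1/6})$.

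Step 4) We turn to the lower bound in (a). Since $\alpha\le1/2$, any test accepts some sequence $z_1^*,\dots,z_T^*$ with probability at least $1/2$. We build a system from this sequence.

Let $v_t\in\{1,\dots,T\}$. Call $t$ a *jump* if $v_t\ne v_{t-1}+1$. A jump at $t$ makes the times $t,\dots,t+K-1$ *idle*. The state stores $v_{t-1}\in\{0,\dots,T\}$ and the remaining idle time, which lies in $\{0,\dots,K-1\}$. With $\ell_0=1\wedge\ell$, set
$$c_t=\begin{cases}0,&t\text{ idle},\\ 1-\ell_0\big(1\wedge|z_t-z^*_{v_t}|\big),&\text{otherwise}.\end{cases}$$
The initial state affects only $c_1,\dots,c_K$, so this system is in $\mathcal P(K,\ell)$. The attack $z_t=z_t^*$, $v_t=t$, started from $(0,0)$, has average damage one. It passes with probability at least $1/2$. Hence the excess is at least $1-d^*(h)$.

Step 5) It remains to bound $d^*(h)$ for this system. Let $\mathcal L_n(z)$ be the minimum of $\sum_{t\le n}(1-c_t)$ over initial states and sequences $v$.

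As a function of $z$, this sum is determined by the idle set $\mathcal I\subseteq[1,n]$ and by the first value of $v$ on each maximal non-idle interval. Consecutive non-idle intervals are separated by at least $K$ idle times. So there are at most $T^{1+|\mathcal I|/K}$ choices for a given $\mathcal I$.

Let $\theta=(\log T)/K+D\log\log T$. The density of $p$ is at most one. Hence, for every $z^*\in\mathbb R^D$,
$$\int e^{-\theta\ell_0(1\wedge|z-z^*|)}dp(z)\le e^{-\theta\ell_0}+\int e^{-\theta\ell_0|z|}dz\le\frac{C_2}{(\log T)^D},$$
where $C_2$ depends only on $K$, $\ell$ and $D$. Summing over all choices,
$$\mathbb E_Pe^{-\theta\mathcal L_n}\le\sum_{\mathcal I}T^{1+|\mathcal I|/K}e^{-\theta|\mathcal I|}\left(\frac{C_2}{(\log T)^D}\right)^{n-|\mathcal I|}=T\left(\frac{1+C_2}{(\log T)^D}\right)^n.$$
Apply (F1) to $-\theta\mathcal L_n$, divide by $n\theta$, and let $n\to\infty$. We obtain
$$1-d^*(h)\ge\frac{D\log\log T-\log(1+C_2)-h_0}{\theta}=(1+o(1))\,KD\,\frac{\log\log T}{\log T}.$$
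This completes the proof. ∎

*Remark 3.* On $\mathcal P(K,\ell)$, an optimal choice is about $\log T$ levels per coordinate and blocks of length about $\log T/(D\log\log T)$. A test that does not know the plant needs $\log T\sim(KD/\varepsilon)\log(1/\varepsilon)$ to reach excess $\varepsilon$. A test that knows it needs only $T=O(\varepsilon^{-6})$. For $K=1$, the system in Step 4 has just one step of memory.

## VIII. Conclusion

No test on a single realization detects all the attacks that are asymptotically detectable in the sense of [1]. Nevertheless, comparing block frequencies is an optimal way to limit bounded damage. From the worst initial state, and at every non-critical tolerated rate, one such detector matches the best regular detector for each system to first order in $\log(1/\alpha)$. On the class $\mathcal P(K,\ell)$, it also attains the minimax excess with the sharp constant. Our results do not cover the critical rate $\gamma=\gamma_0$ or unbounded damage, such as the squared estimation error. We do not claim that the exponent $1/6$ in Theorem 2(b) is optimal.
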